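# Mixed Packing and Covering in the Streaming Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study *mixed packing and covering* linear programs whose constraints arrive in a stream. An instance has at most $n$ variables and $n$ constraints, with nonnegative $O(\log n)$-bit coefficients. An $\alpha$-approximate solution may exceed the packing constraints by a factor $\alpha$. For every fixed $\delta\in(0,1)$ we show that there is $c>0$ such that, for $\log^{15}n\le\alpha\le n^{c}$, the number of passes needed is $\Theta((\log n/\log\alpha)^2)$. A deterministic algorithm attains this bound in $\widetilde O(n)$ memory, and randomized algorithms cannot beat it with $n^{2-\delta}$ bits. The bound is the square of the number of passes that Set Cover needs in near-linear memory. For a $(1+\varepsilon)$-approximation with fixed $\varepsilon$, in the same range of memory, $\Omega(\log^2 n/(\log\log n)^2)$ passes are necessary and $O(\log^2 n)$ suffice.

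**Keywords and phrases** Streaming Algorithms, Mixed Packing and Covering, Pass Lower Bounds, Communication Complexity

## 1 Introduction

A mixed packing and covering LP, also called a *positive* LP, is given by two nonnegative matrices $\mathbf P$ and $\mathbf C$. It asks for a vector $\mathbf x$ with

$$\mathbf P\mathbf x\le\mathbf 1,\qquad \mathbf C\mathbf x\ge\mathbf 1,\qquad \mathbf x\ge\mathbf 0 .$$

Fractional Set Cover is the case of a single packing constraint, the budget, and a 0/1 matrix $\mathbf C$. With many packing constraints one obtains load balancing, scheduling, and covering under several budgets. An *$\alpha$-approximate solution* is a vector $\mathbf x\ge\mathbf 0$ with $\mathbf C\mathbf x\ge\mathbf 1$ and $\mathbf P\mathbf x\le\alpha\mathbf 1$. An *$\alpha$-approximation algorithm* either returns such a vector or correctly reports that the LP is infeasible.

Throughout, $n$ bounds both the number of variables and the total number of constraints. Coefficients are binary fixed-point numbers with $O(\log n)$ bits, and $\widetilde O$ hides factors polylogarithmic in $n$. In the *constraint arrival* model, which is standard for streaming linear programming [7, 4], the rows are read one at a time in adversarial order. In the more demanding *entry arrival* model, the nonzero coefficients come in any order.

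Indyk, Mahabadi, Rubinfeld, Ullman, Vakilian and Yodpinyanee [13] pointed out how little of the progress on fast LP solvers had reached the streaming model. They gave a $(1+\varepsilon)$-approximation for fractional Set Cover that makes $p$ passes in $\widetilde O(n^{1+O(1/(p\varepsilon))})$ memory. They extended it to covering LPs, paying in memory for the ratio between the coefficients. So a small polynomial amount of extra memory compresses logarithmically many iterations into a constant number of passes. This raises two questions about positive LPs in general: how many passes do they need, and can memory still replace passes?

### 1.1 Our Results

Fix $\delta\in(0,1)$, and let $c>0$ be a small constant depending on $\delta$. Our main result (Theorem 2.1) is that a randomized algorithm with $n^{2-\delta}$ bits of memory needs

$$\Omega\!\left(\Big(\frac{\log n}{\log(\alpha\log n)}\Big)^{2}\right)\text{ passes for an $\alpha$-approximation, if } 2\le\alpha\le n^{c},$$

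$$\Omega\!\left(\frac1\varepsilon\Big(\frac{\log n}{\log(\varepsilon^{-1}\log n)}\Big)^{2}\right)\text{ passes for a $(1+\varepsilon)$-approximation, if } n^{-c}\le\varepsilon\le1 .$$

These bounds hold under constraint arrival, and therefore under entry arrival. To our knowledge, no superlogarithmic pass lower bound was known for approximating positive LPs within a constant factor, even in near-linear memory.

We also give two algorithms (Theorem 3.1).

- For $\log^{15}n\le\alpha\le n$, the first makes $O((\log n/\log\alpha)^2)$ passes in $\widetilde O(n)$ memory, in either model. For $\alpha\le n^c$ this matches the lower bound. In that range, raising the memory from $\widetilde O(n)$ to $n^{2-\delta}$ saves at most a constant factor in passes.
- For fixed $\varepsilon$, the second gives a $(1+\varepsilon)$-approximation in $O(\log^2n)$ passes. It uses $\widetilde O(n)$ memory under constraint arrival, and $\widetilde O(n^{1+1/k})$ memory for any fixed $k$ under entry arrival.

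For a $(1+\varepsilon)$-approximation, two gaps remain: a factor $(\log\log n)^2$, and the exponent of $1/\varepsilon$, which is 1 in the lower bound and 8 in the algorithm.

### 1.2 Related work

**Set Cover.** Chakrabarti and Wirth [6] determined the trade-off between passes and approximation in memory near-linear in the universe size. Assadi and Sundaresan [5] proved that polylogarithmic approximation in $p$ passes needs roughly $mn^{1/p}$ memory for $m$ sets and $n$ elements. This matches the algorithms of [12, 13] up to a constant factor in $p$. By LP duality these bounds transfer to packing LPs under constraint arrival, and they are the closest predecessors of our result. They give $\Omega(\log n/\log\log n)$ passes in near-linear memory, and a constant number of passes in memory $n^{1+\Omega(1)}$.

**Covering/Packing LPs.** Ahn and Guha [2] used multiplicative weights to solve matching LPs in streams. The parallel algorithms for mixed LPs of Young [17] and Mahoney et al. [15] take $O(\log^3n)$ iterations for fixed $\varepsilon$, each of which can be done in $O(1)$ passes. For pure packing or covering, Diakonikolas and Kornowski [11] use $O(\varepsilon^{-1}\log n\log(n/\varepsilon))$ matrix-vector products. They also prove a lower bound of $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ products for deterministic algorithms.

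Young's sequential algorithm [17] scans the variables $O(\varepsilon^{-2}\log n)$ times, so our bound cannot extend to streams of columns. Applied to the dual, that algorithm also approximates the value of a *pure* LP in $O(\varepsilon^{-2}\log n)$ passes under constraint arrival. The second logarithm in our bound is therefore caused by mixing.

**Multi-pass lower bounds.** Nearly quadratic memory bounds are known for reachability in $o(\sqrt{\log n})$ passes [9]. Assadi, Chen and Khanna [3] obtained polynomial pass bounds for exact problems by hiding each pointer of a pointer chasing instance in a hard communication problem. We borrow that idea, but we need a way of hiding that survives a large approximation factor.

### 1.3 Our Techniques

**Packing constraints follow a path.** We reduce from pointer chasing, with pointers encoded over an alphabet of size $q=\mathrm{poly}(\alpha,\log n)$. A variable is a list of guesses, a few symbols for each step of the path. A packing constraint limits the variables that guess one pointer and then guess its successor wrongly. This is a dual form of the nested universes in [6, 5]. Since every guess multiplies the number of variables by $q$, one *block* of variables can follow only $R=\Theta(\log_q n)$ steps.

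**Covering constraints join the blocks.** A covering constraint is also a list of guesses, but with only one symbol for each *block*. It looks at the first and last guess of a variable and ignores the rest. Hence $R$ blocks can be joined using about $q^R$ covering constraints, while their numbers of variables only add. The LP then follows $R^2$ steps.

**Defeating sampling.** An algorithm with $n^{2-\delta}$ memory can keep a large sample of every row. We encode each symbol by secret sharing [16] along a hidden family of curves, and repeat this recursively. A sample almost never reveals the symbol, yet a fixed family of packing constraints decodes it. A lifting theorem [8] turns hardness against queries into hardness against communication. The LP evaluates the lifting gadget by sum-checking [14], as in the inner product protocol of Aaronson and Wigderson [1].

**Algorithms.** Both algorithms have two nested loops that mirror the hard instance. The outer loop repeatedly asks for large truncated coverage, as in [13]. The inner loop grows variables geometrically and uses prices on the packing rows to decide which variables may grow.

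## 2 The Pass Lower Bound

In this section we prove the following result. Logarithms are base two.

▶ **Theorem 2.1.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. Suppose a randomized $p$-pass algorithm uses at most $n^{2-\delta}$ bits under constraint arrival. Suppose it distinguishes, with probability at least $2/3$, feasible LPs from LPs with no $\alpha$-approximate solution.*

1. *If $2\le\alpha\le n^c$, then $p\ge c\,(\log n/\log(\alpha\log n))^2$.*
2. *If $\alpha=1+\varepsilon$ with $n^{-c}\le\varepsilon\le1$, then $p\ge c\,\varepsilon^{-1}(\log n/\log(\varepsilon^{-1}\log n))^2$.*

**Parameters.** Constants in this section may depend on $\delta$. Let

$$t=\lceil5/\delta\rceil,\qquad \ell=t^2,\qquad E=\lceil1/(2\alpha-2)\rceil .$$

Let $q$ be the least power of 4 with $\sqrt q\ge\alpha E\log^2n$. Put $\kappa=q^{-1/2}$ and $\rho=\log n/\log q$. By taking $c$ small and $n$ large, we may assume that $\rho$ exceeds any required constant. Set

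$$R=\Big\lfloor\frac{\rho}{t(\ell+7)}\Big\rfloor,\qquad H=ER^2,\qquad k=\lfloor\rho\rfloor-1,\qquad s=\Big\lfloor\frac{\rho}{4t}\Big\rfloor .$$

Let $d$ be the largest integer with $q^{(d+1)\ell}\le n^{1-2/t}$. Put $D=q^d$, $B=qD$ and $\Delta=D^{t/(t+1)}$. Maximality of $d$ gives $D^\ell\ge n^{1-2/t}q^{-2\ell}\ge n^{1-3/t}$. These choices ensure

$$t,\,k,\,2s,\,H\le\sqrt q,\qquad \Delta^\ell\ge n^{1-4/t},\tag{1}$$

$$(E-1)(\alpha-1)<\tfrac12,\qquad \alpha\kappa\big((\ell+4)H+1\big)\le\tfrac12 .\tag{2}$$

Both parts of the theorem follow once we show that $p=\Omega(H)$. Let $\mathbb F$ and $\mathbb K$ be the fields with $q$ and $q^2$ elements.

### 2.1 Preliminaries on pointer chasing and lifting

A *pointer* is a polynomial over $\mathbb F$ of degree less than $k$. There are $M=q^k$ pointers, and $n/q^2\le M\le n/q$. Two distinct pointers agree on at most a $\kappa$ fraction of $\mathbb F$. Fix a pointer $v_0$. Declare half of the pointers *accepting* and the others *rejecting*.

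A pointer chasing instance consists of functions $f_1,\dots,f_H$ from pointers to pointers. Its path is given by $v_i=f_i(v_{i-1})$, and the task is to decide whether $v_H$ is accepting.

An *$r$-round* query algorithm submits its queries in $r$ batches, each depending on the earlier answers. The following standard fact is proved in Section A.1.

▶ **Lemma 2.2.** *Let the $f_i$ be independent and uniformly random. An algorithm with fewer than $H$ rounds that queries $Q$ values $f_i(v)$ in expectation succeeds with probability at most $1/2+Q/M$.*

Let $\mathcal S$ be a search problem on $\{0,1\}^N$, and let $G:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$. In the problem $\mathcal S\circ G^N$, Alice and Bob each hold $N$ strings of $b$ bits. They must solve $\mathcal S$ on the $N$ values of $G$. We use the following consequence of the round-preserving lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi.

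▶ **Theorem 2.3** ([8], Theorem 1.2 and Section 5). *There is an absolute constant $c_0$ with the following property. Let $b\ge c_0\log N$, and let $G$ have discrepancy at most $2^{-b/2}$ under the uniform distribution. Suppose $\mathcal S\circ G^N$ has a public-coin protocol with $r$ messages, $C\ge1$ bits in total, and error $1/3$. Then $\mathcal S$ has a randomized query algorithm with at most $c_0r$ rounds, at most $c_0C$ queries, and error $1/3+2^{-\Omega(b)}$.*

**The gadget.** Fix $I\subseteq\mathbb K$ with $|I|=s$. The inputs of our gadget are bivariate polynomials $A,A'$ over $\mathbb K$ of degree less than $s$ in each variable. Each is specified by its values on $I\times I$, that is, by $b=2s^2\log q$ bits. With $\mathrm{Tr}:\mathbb K\to\mathbb F_2$ the trace, let

$$G(A,A')=\mathrm{Tr}\sum_{y,z\in I}A(y,z)A'(y,z).$$

This is a nondegenerate bilinear form over $\mathbb F_2$, so its discrepancy is at most $2^{-b/2}$ by Lindsey's lemma. Moreover, $b\ge\rho\log n/(32t^2)\ge c_0\log(n^2)$.

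### 2.2 Hiding the pointers

A *curve* is a map $\theta:\mathbb F\to\mathbb F^d$ whose coordinates are polynomials of degree at most $t$. For a polynomial $\psi$ of degree at most $t$, let $\mathrm{top}(\psi)$ be its coefficient of degree $t$.

**Encoding a symbol.** We encode $\sigma\in\mathbb F$ by a random word with $B$ positions, indexed by $\mathbb F\times\mathbb F^d$. Choose a uniformly random curve $\theta$. Its $D$ translates $\theta+g$, for $g\in\mathbb F^d$, are the *planted* curves, and their graphs partition the positions. For each $g$ independently, choose a uniformly random $\psi_g$ of degree at most $t$ with $\mathrm{top}(\psi_g)=\sigma$. Write $\psi_g(w)$ at position $(w,\theta(w)+g)$ for each $w\in\mathbb F$.

Call the word *sound* if the following holds for every curve $\theta'$ and every $\psi$ of degree at most $t$ with $\mathrm{top}(\psi)\ne\sigma$: position $(w,\theta'(w))$ holds $\psi(w)$ for at most $\sqrt q$ values of $w$.

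▶ **Lemma 2.4.** *The word is sound except with probability $B^{t+1}2^{1-\sqrt q}$.*

**Proof.** Fix $\theta$, $\theta'$ and $\psi$. If $\theta'-\theta$ is a constant $g$, then $\psi\ne\psi_g$, so there are at most $t\le\sqrt q$ agreements.

Otherwise $\theta'-\theta$ takes each value at most $t$ times. Any $t$ values of one $\psi_g$ are independent and uniform, so all $q$ symbols along $\theta'$ are independent and uniform. The probability of at least $a=\sqrt q$ agreements is at most $\binom qaq^{-a}\le1/a!\le2^{1-a}$. Take a union bound over the at most $B^{t+1}$ pairs $(\theta',\psi)$. ◀

The next lemma, proved in Section A.2, says that encoding multiplies the cost of queries without changing the number of rounds.

▶ **Lemma 2.5.** *Let $\mathcal A$ be an $r$-round algorithm that queries independent encodings of the symbols of a string $\boldsymbol\sigma$. There is an $r$-round algorithm $\mathcal A'$ that queries $\boldsymbol\sigma$ itself and, for every $\boldsymbol\sigma$, has the same output distribution. Its expected number of queries is at most $4/\Delta$ times that of $\mathcal A$.*

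**Encoding an instance.** Consider a forest of depth $\ell$ with one root for each $\xi\in\mathbb F$. Every internal node has $B$ children, indexed by $\mathbb F\times\mathbb F^d$. The forest has $qB^j$ nodes of depth $j$ and $\Lambda=qB^\ell$ leaves. For a leaf $\lambda$, let $\lambda_j$ be its ancestor of depth $j$.

For every step $i$ and pointer $v$, we draw a labeling $L_{i,v}$ of this forest. The root $\xi$ gets the value of the polynomial $f_i(v)$ at $\xi$. The children of each internal node get a fresh encoding of that node's label. The *table* of the instance consists of the bits

$$Z(i,v,\lambda,u)=\mathbf 1[L_{i,v}(\lambda)=u]\qquad(\lambda\text{ a leaf},\ u\in\mathbb F).$$

It has $N=HM\Lambda q\le n^2$ bits. An encoded instance is *sound* if all its words are sound. Since $B^{t+1}\le n$ and $\sqrt q\ge\log^2n$, Lemma 2.4 shows that this has probability $1-o(1)$.

For every bit of the table, Alice holds a polynomial $A_{i,v,\lambda,u}$ and Bob holds $A'_{i,v,\lambda,u}$, on which $G$ takes the value $Z(i,v,\lambda,u)$. We now build an LP from these polynomials alone.

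### 2.3 A block of packing constraints

Split the $H$ steps into $ER$ consecutive *blocks* of $R$ steps. Each block has its own variables. Consider the block with steps $i_0+1,\dots,i_0+R$.

**Variables.** An *address* is a triple $(\lambda,y,z)$, where $\lambda$ is a leaf and $y,z\in\mathbb K$. Its *root* is $\xi=\lambda_0$. Let $\Omega$ be the set of addresses, so that $|\Omega|=\Lambda q^4$. There is one variable for each choice of

- an address;
- a *first guess* $u_{i_0,0}\in\mathbb F$;
- guesses $u_{i,0},\dots,u_{i,\ell}\in\mathbb F$ and $a_i,a'_i,c_i\in\mathbb K$ for each step $i$ of the block.

We call $u_{i_0+R,0}$ the *last guess*. The *mass* of a set of variables is $1/q$ times the sum of their values.

**Constraints.** Each step $i$ has the tests in Figure 1. A test is a packing constraint: the variables that it *catches* must have mass at most its capacity.

| Test | One for each | Catches the variables with | Capacity |
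|---|---|---|---|
| T1 | pointer $v$ | $u_{i-1,0}=v(\xi)$ and $a_i\ne A_{i,v,\lambda,u_{i,\ell}}(y,z)$ | $\kappa$ |
| T2 | pointer $v$ | $u_{i-1,0}=v(\xi)$ and $a'_i\ne A'_{i,v,\lambda,u_{i,\ell}}(y,z)$ | $\kappa$ |
| T3 | $\hat\lambda,\hat u,\hat y,\psi$ | $(\lambda,u_{i,\ell},y)=(\hat\lambda,\hat u,\hat y)$, $a_ia'_i=\psi(z)$ and $c_i\ne\sum_{w\in I}\psi(w)$ | $\kappa/(\Lambda q^3)$ |
| T4 | $\hat\lambda,\hat u,\psi$ with $\mathrm{Tr}\sum_{w\in I}\psi(w)=0$ | $(\lambda,u_{i,\ell})=(\hat\lambda,\hat u)$ and $c_i=\psi(y)$ | $\kappa/(\Lambda q)$ |
| T5 | node $\nu$ of depth $j<\ell$, curve $\theta$, and $\psi$ | $u_{i,j}\ne\mathrm{top}(\psi)$ and, for some $w\in\mathbb F$, $\lambda_{j+1}$ is the child $(w,\theta(w))$ of $\nu$ and $u_{i,j+1}=\psi(w)$ | $\kappa/B^{j+1}$ |

**Figure 1** The tests of step $i$. Here $\hat\lambda$ is a leaf, $\hat u\in\mathbb F$ and $\hat y\in\mathbb K$. In T3 and T4, $\psi$ is a polynomial over $\mathbb K$ of degree less than $2s$. In T5 it is a polynomial over $\mathbb F$ of degree at most $t$.

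Alice knows the tests T1 and Bob knows the tests T2. The other tests do not depend on the input.

**Honest variables.** The following notation is used only in the analysis. Write $L_i=L_{i,v_{i-1}}$ and

$$\Pi_{i,\lambda,u}=A_{i,v_{i-1},\lambda,u}\cdot A'_{i,v_{i-1},\lambda,u},\qquad \Sigma_{i,\lambda,u}(y)=\sum_{z\in I}\Pi_{i,\lambda,u}(y,z).$$

These polynomials have degree less than $2s$ in each variable, and

$$\mathrm{Tr}\sum_{y\in I}\Sigma_{i,\lambda,u}(y)=\mathbf 1[L_i(\lambda)=u].\tag{3}$$

Each address has one *honest* variable. Its first guess is $v_{i_0}(\xi)$, and it has $u_{i,j}=L_i(\lambda_j)$ for all steps $i$ of the block and all $j$. With $u=L_i(\lambda)$, its remaining guesses are

$$a_i=A_{i,v_{i-1},\lambda,u}(y,z),\qquad a'_i=A'_{i,v_{i-1},\lambda,u}(y,z),\qquad c_i=\Sigma_{i,\lambda,u}(y).$$

In particular, $u_{i,0}=v_i(\xi)$. A variable is *cheating* if its first guess is $v_{i_0}(\xi)$ but its last guess is not $v_{i_0+R}(\xi)$.

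▶ **Lemma 2.6.** *Suppose the encoded instance is sound. In every block:*

1. *Giving the value $q/|\Omega|$ to the honest variables and 0 to all others satisfies every test.*
2. *If a nonnegative vector exceeds no capacity by more than a factor $\alpha$, then the cheating variables have mass at most $\alpha\kappa(\ell+4)R$.*

**Proof.** For the first part, the mass of a test is the fraction of addresses whose honest variable it catches. We use (1) throughout.

- *T1 and T2.* If $v=v_{i-1}$, no honest variable is caught. Otherwise being caught requires $v(\xi)=v_{i-1}(\xi)$, which holds for at most a $\kappa$ fraction of the roots.
- *T3.* No honest variable is caught if $\hat u\ne L_i(\hat\lambda)$ or if $\psi=\Pi_{i,\hat\lambda,\hat u}(\hat y,\cdot)$. Otherwise the two polynomials agree on fewer than $2s$ values of $z$. The mass is at most $2s/(\Lambda q^4)\le\kappa/(\Lambda q^3)$.
- *T4.* We may assume $\hat u=L_i(\hat\lambda)$. Then $\psi\ne\Sigma_{i,\hat\lambda,\hat u}$ by (3), so fewer than $2s$ values of $y$ qualify. The mass is at most $2s/(\Lambda q^2)\le\kappa/(\Lambda q)$.
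- *T5.* No honest variable is caught if $\mathrm{top}(\psi)=L_i(\nu)$. Otherwise, by soundness, at most $\sqrt q$ children of $\nu$ qualify. The mass is at most $\sqrt q/(qB^{j+1})=\kappa/B^{j+1}$.

For the second part, select the following tests at step $i$:

- T1 and T2 for $v=v_{i-1}$.
- T3 for all $(\hat\lambda,\hat u,\hat y)$, with $\psi=\Pi_{i,\hat\lambda,\hat u}(\hat y,\cdot)$. These are $\Lambda q^3$ tests.
- T4 for all $\hat\lambda$ and all $\hat u\ne L_i(\hat\lambda)$, with $\psi=\Sigma_{i,\hat\lambda,\hat u}$. These tests exist by (3), and there are at most $\Lambda q$ of them.
- T5 for each internal node and each of its planted curves in $L_i$, with the polynomial written along that curve. These are $qB^jD=B^{j+1}$ tests at depth $j$.

The selected capacities sum to at most $(\ell+4)\kappa$.

Consider a variable with $u_{i-1,0}=v_{i-1}(\xi)$ that escapes all these tests, and let $u=u_{i,\ell}$. Escaping T1 and T2 gives $a_ia'_i=\Pi_{i,\lambda,u}(y,z)$. Escaping T3 then gives $c_i=\Sigma_{i,\lambda,u}(y)$, and escaping T4 gives $u=L_i(\lambda)$. Every child lies on a planted curve, so escaping T5 gives $u_{i,j}=L_i(\lambda_j)$ for $j=\ell-1,\dots,0$ in turn. Hence $u_{i,0}=v_i(\xi)$.

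By induction on $i$, every cheating variable is caught by a selected test of one of the $R$ steps. Summing these constraints proves the claim. ◀

### 2.4 Final Step: Joining the blocks by covering constraints

Group the blocks into $E$ consecutive *epochs* of $R$ blocks. In block $j$ of epoch $e$, let $X_{e,j}(\xi,\sigma,\sigma')$ be the sum of the variables with root $\xi$, first guess $\sigma$ and last guess $\sigma'$.

Add variables $h_e(\xi,\sigma)$ for $0\le e\le E$ and $\xi,\sigma\in\mathbb F$. For $e=0$ we include only those with $\sigma=v_0(\xi)$, and read the others as 0. The remaining constraints do not depend on the input:

$$\sum_\sigma h_e(\xi,\sigma)\le1\qquad\text{for all }e,\xi,\tag{4}$$

$$\frac1q\sum_\xi h_E(\xi,v(\xi))\le\kappa\qquad\text{for every rejecting pointer }v,\tag{5}$$

and, for all $1\le e\le E$ and $\xi,\sigma_0,\dots,\sigma_R\in\mathbb F$,

$$\sum_{\sigma\ne\sigma_0}h_{e-1}(\xi,\sigma)+\sum_{j=1}^R\sum_{\sigma\ne\sigma_j}X_{e,j}(\xi,\sigma_{j-1},\sigma)+h_e(\xi,\sigma_R)\ge1 .\tag{6}$$

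The LP has at most $n$ variables and $n$ constraints. After the right-hand sides are scaled to 1, its nonzero coefficients are powers of two in $[1/n,n]$. Section A.3 gives the count.

▶ **Lemma 2.7.** *Suppose the encoded instance is sound. If $v_H$ is accepting, the LP is feasible. Otherwise it has no $\alpha$-approximate solution.*

**Proof.** For an epoch $e$ and a root $\xi$, let $\sigma^*_j=v_{(e-1)R^2+jR}(\xi)$ for $0\le j\le R$.

Suppose $v_H$ is accepting. Use the solution of Lemma 2.6 in every block, so that $X_{e,j}(\xi,\sigma^*_{j-1},\sigma^*_j)=1$. Set $h_e(\xi,\sigma)=\mathbf 1[\sigma=v_{eR^2}(\xi)]$. Then (4) holds, and (5) holds because $v_H$ differs from every rejecting pointer. For (6), consider the first index $j$ with $\sigma_j\ne\sigma_j^*$. If $j=0$, the first sum is 1. If $j\ge1$, block $j$ contributes 1. If there is no such index, the last term is 1.

Now suppose $v_H$ is rejecting and an $\alpha$-approximate solution exists. Let

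$$\mu_e=\frac1q\sum_\xi h_e(\xi,v_{eR^2}(\xi)),\qquad \eta=\alpha\kappa(\ell+4)R^2 .$$

Take (6) with $\sigma_j=\sigma_j^*$ for all $j$, and average over $\xi$. The double sum becomes the mass of the cheating variables of the epoch, which is at most $\eta$ by Lemma 2.6. The first sum vanishes for $e=1$. For $e>1$ its average is at most $\alpha-\mu_{e-1}$, by (4). Therefore

$$\mu_1\ge1-\eta,\qquad \mu_e\ge\mu_{e-1}-(\alpha-1)-\eta\quad(e>1).$$

Constraint (5) for $v=v_H$ gives $\mu_E\le\alpha\kappa$. Together these give $1\le(E-1)(\alpha-1)+\alpha\kappa((\ell+4)H+1)$, which contradicts (2). ◀

**Proof of Theorem 2.1.** Define a search problem $\mathcal S$ on tables. On the table of a sound encoded instance, the output must say whether $v_H$ is accepting. On any other string, both outputs are allowed. This is consistent, because $G$ is onto and the two cases of Lemma 2.7 exclude each other.

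Alice and Bob solve $\mathcal S\circ G^N$ by running the streaming algorithm on the LP. Alice feeds it all rows except the tests T2, Bob feeds it those, and they hand over its memory state. This takes $2p$ messages and at most $2pn^{2-\delta}$ bits.

Assume that $2c_0p<H$. By Theorem 2.3, $\mathcal S$ has a query algorithm with fewer than $H$ rounds, at most $Hn^{2-\delta}$ queries, and error $1/3+o(1)$. Run it on a random encoding of uniformly random $f_1,\dots,f_H$. It solves the pointer chasing instance with probability $2/3-o(1)$.

A query to the table can be answered by reading one leaf label. Applying Lemma 2.5 once for each of the $\ell$ levels gives an algorithm that reads only root labels. A root label can be computed from one value $f_i(v)$. The resulting algorithm has the same number of rounds and the same success probability. By (1), its expected number of queries is at most

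$$Hn^{2-\delta}(4/\Delta)^\ell\le4^\ell\sqrt q\;n^{1-1/t}=o(n/q^2)=o(M).$$

This contradicts Lemma 2.2. Hence $p\ge H/(2c_0)$. ◀

**Remark.** Large coefficients are needed only to defeat large memory. For $\alpha=2$, take $d$ to be a large constant instead. All nonzero coefficients are then within a polylogarithmic factor of each other. The same proof gives $\Omega((\log n/\log\log n)^2)$ passes for memory $n\Delta^\ell/q^3$, which exceeds $n\log^an$ for any prescribed constant $a$. In contrast, [13] solves covering LPs with such coefficients in $O(\log n/\log\log n)$ passes and $\widetilde O(n)$ memory.

## 3 Pricing and its Application to Streaming Algorithms

In this section we prove the upper bounds.

▶ **Theorem 3.1.** *For all large $n$, mixed packing and covering LPs have the following algorithms. They are deterministic under constraint arrival, and succeed with high probability under entry arrival.*

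1. *For $\log^{15}n\le\alpha\le n$, an $\alpha$-approximation in $O((\log n/\log\alpha)^2)$ passes and $\widetilde O(n)$ bits, in both models.*
2. *For $1/n\le\varepsilon\le1/2$, a $(1+\varepsilon)$-approximation in $O(\varepsilon^{-8}\log^2n)$ passes and $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ bits under constraint arrival. Under entry arrival, for any integer $1\le k\le\log n$, it takes $O(k^2\varepsilon^{-8}\log^2n)$ passes and $n^{1+1/k}\,\mathrm{poly}(\log n,1/\varepsilon)$ bits.*

The parameters of Section 2 are no longer in use. A variable that occurs in no packing row can be made large enough to satisfy all its covering rows, so we remove such variables and rows first. For each remaining variable, let $\bar x_j$ be the power of two with $1/2<\bar x_j\max_iP_{ij}\le1$.

Multiplying a stored vector by $\mathbf P$, $\mathbf C$ or their transposes takes one pass in either model. We analyze the algorithms assuming that a feasible solution $\mathbf x^*$ exists. If a subroutine fails to make the progress that this assumption guarantees, the algorithm reports infeasibility.

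### 3.1 The Pricing Oracle

The oracle stops enough variables from growing to protect the packing rows, without losing much of the value of any feasible solution.

▶ **Definition 3.2.** A *$K$-pricing oracle* takes vectors $\mathbf x>\mathbf 0$ and $\mathbf g\ge\mathbf 0$, and a threshold $\tau>0$. It returns a set $J$ of *blocked* variables, containing every $j$ with $g_j=0$, such that

- (i) $\sum_{j\notin J}P_{ij}x_j\le\tau$ for every packing row $i$;
- (ii) $\sum_{j\in J}g_jx^*_j\le K\,\mathbf g^\top\mathbf x/\tau$ for every $\mathbf x^*\ge\mathbf 0$ with $\mathbf P\mathbf x^*\le\mathbf 1$.

If $\mathbf g=\mathbf 0$ we block everything, so assume $\mathbf g^\top\mathbf x>0$. Our first implementation is a fractional form of threshold greedy [10].

▶ **Lemma 3.3.** *Under constraint arrival, there is a deterministic one-pass 2-pricing oracle that stores $O(n)$ numbers.*

**Proof.** Start with prices $\boldsymbol\pi=\mathbf 0$ on the packing rows, and maintain $\mathbf y=\mathbf P^\top\boldsymbol\pi$. A variable is blocked once $y_j\ge g_j$. Let $\eta=\mathbf g^\top\mathbf x/(n\tau)$. When row $i$ arrives, set $\pi_i$ to the least nonnegative multiple of $\eta$ for which (i) holds for that row. Later rows only block more variables, so (i) holds at the end.

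Imagine raising $\pi_i$ continuously. Until it reaches its final value minus $\eta$, the quantity $\sum_jx_j\min(y_j,g_j)$ grows at rate at least $\tau$. This quantity never exceeds $\mathbf g^\top\mathbf x$. Hence $\|\boldsymbol\pi\|_1\le\mathbf g^\top\mathbf x/\tau+n\eta=2\mathbf g^\top\mathbf x/\tau$. Finally, $\sum_{j\in J}g_jx_j^*\le\boldsymbol\pi^\top\mathbf P\mathbf x^*\le\|\boldsymbol\pi\|_1$. ◀

For entry arrival we use two ideas of [13]: handling common items by a uniform solution, and sampling for many rounds in advance. The proof is in Section A.4.

▶ **Lemma 3.4.** *Under entry arrival, for every integer $1\le k\le\log n$, there is a three-pass $18k^2$-pricing oracle that stores $\widetilde O(n^{1+1/k})$ numbers and succeeds with high probability.*

### 3.2 Large Approximation Factors

Let $s=\lfloor\alpha^{1/7}\rfloor$, $T=\lceil\log_sn\rceil+5$ and $\tau=s^3$. Use the oracle of Lemma 3.3, or that of Lemma 3.4 with $k=\lfloor\log n\rfloor$. Since $\alpha\ge\log^{15}n$, we have $s\ge\max(K,T)$.

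> **coverMost**$(U)$, for a nonempty set $U$ of covering rows:
>
> Set $\mathbf x\leftarrow\bar{\mathbf x}/n$, with no variable frozen. Repeat $T$ times:
> 1. Let $U'=\{e\in U:(\mathbf C\mathbf x)_e<1\}$ and $g_j=\frac1{|U|}\sum_{e\in U'}C_{ej}$.
> 2. Call the pricing oracle on $(\mathbf x,\mathbf g,\tau)$, and freeze the blocked variables permanently.
> 3. Multiply every unfrozen variable by $s$.
>
> Return $\mathbf x$.

**Figure 2** The inner loop for large approximation factors.

▶ **Lemma 3.5.** *The output of* **coverMost** *satisfies $\mathbf P\mathbf x\le2s^5\mathbf 1$. If the LP is feasible, it leaves at most $|U|/s$ rows of $U$ unsatisfied.*

**Proof.** Each packing row starts with load at most 1. By (i) it gains at most $s\tau$ per round, so its final load is at most $1+Ts^4\le2s^5$.

A variable that is still unfrozen at the start of round $T$ has $x_j\max_iP_{ij}>s^{T-1}/(2n)\ge\tau$, so it is blocked in that round. Thus every variable is blocked in some round.

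In every round $\mathbf g^\top\mathbf x\le1$, and $\mathbf g$ only decreases from round to round. Let $U'$ and $\mathbf g$ now refer to the final $\mathbf x$. Summing (ii) over the rounds gives $|U'|/|U|\le\mathbf g^\top\mathbf x^*\le TK/\tau\le1/s$. ◀

Call **coverMost** repeatedly on the rows that no earlier call satisfied, and add up the outputs. After at most $T$ calls no row remains, and each packing load is at most $2s^5T\le s^7\le\alpha$. The number of passes is $O(T^2)$, and all numbers have $O(\log n)$ bits. This proves the first part of Theorem 3.1.

### 3.3 Extension to $(1+\varepsilon)$-approximation

Assume that $n$ and $1/\varepsilon\ge4$ are powers of two. Let $\phi(u)=u-u^2/2$ for $0\le u\le1$, and $\phi(u)=1/2$ for $u\ge1$. This function is concave and nondecreasing, its derivative is 1-Lipschitz, and $1-\phi(u)\ge e^{-u}$.

Given probability vectors $\mathbf p$ on the packing rows and $\mathbf q$ on the covering rows, define

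$$F(\mathbf x)=\sum_eq_e\,\phi\big((\mathbf C\mathbf x)_e\big)-(1-\varepsilon)\,\mathbf p^\top\mathbf P\mathbf x .$$

The inner loop is given by the following lemma, proved in Section A.5.

▶ **Lemma 3.6.** *Let $\sigma=\varepsilon^3/(1024K)$. If the LP is feasible, then $O(\varepsilon^{-4}\log(n/\varepsilon))$ passes and calls to a $K$-pricing oracle suffice to find $\mathbf x\ge\mathbf 0$ with $\mathbf P\mathbf x\le\varepsilon\mathbf 1$ and $F(\mathbf x)\ge\sigma$.*

**The outer loop.** We follow Young [17]. Let $N=\lceil(2\ln n+1)/\varepsilon\rceil$. Start with $\mathbf X=\mathbf 0$ and weight 1 on every row. A covering row $e$ is *active* while $(\mathbf C\mathbf X)_e<N$. While some row is active, run a phase:

1. Let $\mathbf p$ be proportional to the packing weights, and $\mathbf q$ to the weights of the active covering rows.
2. Obtain $\mathbf x$ from Lemma 3.6 and add it to $\mathbf X$.
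3. Multiply the weight of packing row $i$ by $1+(\mathbf P\mathbf x)_i$, and that of covering row $e$ by $1-\phi((\mathbf C\mathbf x)_e)$.

At the end, return $\mathbf X/N$, which satisfies all covering rows.

**Analysis.** In phase $r$, let $a_r=\mathbf p^\top\mathbf P\mathbf x$ and $b_r=\sum_eq_e\phi((\mathbf C\mathbf x)_e)$. Then $(1-\varepsilon)a_r+\sigma\le b_r\le1/2$.

The phase multiplies the total active weight by at most $e^{-b_r}$. An active row has weight at least $e^{-N}$. Since some row is active at the start of each phase,

$$\sum_rb_r\le N+\ln n+1 .$$

Hence there are $O(N/\sigma)=O(K\varepsilon^{-4}\log n)$ phases.

The phase multiplies the total packing weight by at most $e^{a_r}$. Also $1+u\ge e^{(1-\varepsilon)u}$ for $0\le u\le\varepsilon$. So $(1-\varepsilon)(\mathbf P\mathbf X)_i\le\ln n+\sum_ra_r$ for every packing row $i$, and

$$\frac{(\mathbf P\mathbf X)_i}{N}\le\frac{N+2\ln n+1}{(1-\varepsilon)^2N}\le\frac{1+\varepsilon}{(1-\varepsilon)^2}.$$

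Each coordinate produced by Lemma 3.6 is a product of $\mathrm{poly}(\log n,1/\varepsilon)$ short fixed-point numbers. Each weight is a product of one factor per phase. Exact arithmetic therefore needs $\mathrm{poly}(\log n,1/\varepsilon)$ bits per number. Rescaling $\varepsilon$ and applying Lemmas 3.3 and 3.4 proves the second part of Theorem 3.1.

## A Omitted Proofs

### A.1 Proof of Lemma 2.2

**Proof.** By averaging, we may fix the algorithm's coins. Pad it to exactly $H-1$ rounds. Let $Q_i$ be its number of queries to $f_i$. Let $\mathcal G_j$ be the event that, for every $i\le j$, the value $f_{i+1}(v_i)$ is not queried in the first $i$ rounds. The event $\mathcal G_0$ always holds.

For $1\le j\le H-1$, condition on $f_1,\dots,f_{j-1}$ and on the answers of the first $j-1$ rounds. This determines $\mathcal G_{j-1}$ and the queries of the first $j$ rounds. On $\mathcal G_{j-1}$, the value $v_j=f_j(v_{j-1})$ is still uniform. Hence

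$$\Pr[\mathcal G_{j-1}\setminus\mathcal G_j]\le\mathbf E[Q_{j+1}]/M .$$

Summing over $j$, the event $\mathcal G_{H-1}$ fails with probability at most $Q/M$. When it holds, $v_H$ is uniform given $f_1,\dots,f_{H-1}$ and all the answers. The output is then correct with probability $1/2$. ◀

### A.2 Proof of Lemma 2.5

**Proof.** Assume that $\mathcal A$ never repeats a query, and order the queries within each round. The algorithm $\mathcal A'$ chooses the planted curves of all words itself. A word is *opened* once $t+1$ queried positions lie on one of its planted curves.

The positions of a batch determine which words it opens, so $\mathcal A'$ can query the symbols of those words in a single batch. It answers the first $t$ queries on each planted curve with fresh uniform values. It answers later ones by interpolation, using the symbol as the top coefficient. This reproduces the distribution of the encodings exactly.

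It remains to bound the probability that a given word is opened. Fix $\boldsymbol\sigma$, the coins of $\mathcal A$, and all other words. Also fix independent uniform values $w_1,w_2,\dots$, where $w_i$ answers the $i$-th query to this word if a fresh value is needed. Only the curve $\theta$ of this word remains random.

Consider the imaginary run in which the $i$-th query to this word is always answered by $w_i$. It queries a sequence of $m$ positions that does not depend on $\theta$. Let $T$ be the length of the shortest prefix containing $t+1$ positions of one planted curve, or $\infty$ if there is none. The real run makes the same first $\min(T,m)$ queries to this word, and it opens the word exactly when $T\le m$.

Any $t+1$ distinct positions lie on a common planted curve with probability at most $D^{-t}$. Indeed, their first coordinates must be distinct, and then the $t+1$ values of $\theta$ are independent and uniform. So for every real $a\ge0$,

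$$\Pr[T\le a]\le\min\{1,(a/\Delta)^{t+1}\}\le a/\Delta .$$

Take $a=\min(m,\Delta/2)$. Then $\mathbf E[\min(T,m)]\ge a\Pr[T>a]\ge a/2$. On the other hand, $\Pr[T\le m]\le\min(1,m/\Delta)\le2a/\Delta$.

Thus the probability of opening the word is at most $4/\Delta$ times the expected number of queries to it. Average over the fixed randomness and sum over the words. ◀

### A.3 Size of the LP in Section 2

The parameters satisfy $B^\ell\le n^{1-2/t}$, and hence $B^{\ell+t}=(B^\ell)^{1+1/t}\le n^{1-1/t}$. Each of $q^{4s}$, $q^{(\ell+7)R}$ and $q^{10}$ is at most $n^{1/t}$.

A block has $|\Omega|\,q^{1+(\ell+7)R}\le q^6n^{1-1/t}\le n/q$ variables. A step has

- $2M\le2n/q$ tests T1 and T2;
- at most $2\Lambda q^{3+4s}\le2q^4n^{1-1/t}\le2n/q$ tests T3 and T4;
- $\sum_{j<\ell}qB^jB^{t+1}\le2qB^{\ell+t}\le2n/q$ tests T5.

There are $H\le\sqrt q$ steps and at most as many blocks. Section 2.4 adds at most $(E+1)q^2$ variables and at most $(E+1)q+M+Eq^{R+2}$ constraints. All totals are $o(n)$.

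After scaling, each nonzero coefficient is 1 or $1/(q\gamma)$, where $\gamma$ is one of the capacities in Figure 1. These are powers of two between $q^{-1/2}$ and $\Lambda q^{5/2}\le n$. ◀

### A.4 Proof of Lemma 3.4

**Proof.** Block the variables with $g_j=0$ and ignore them from now on. Define

$$w_j=\frac{g_jx_j}{\mathbf g^\top\mathbf x},\qquad B_{ij}=\frac{P_{ij}\,\mathbf g^\top\mathbf x}{\tau g_j}.$$

Then $\mathbf w$ is a probability vector, and (i) says that $\sum_{j\notin J}B_{ij}w_j\le1$. For (ii), it suffices to find $\boldsymbol\pi\ge\mathbf 0$ with $\|\boldsymbol\pi\|_1\le18k^2$ and $(\mathbf B^\top\boldsymbol\pi)_j\ge1$ for every blocked $j$.

**Common variables.** The first pass blocks every $j$ with $\sum_iB_{ij}\ge n$. The uniform prices $1/n$ pay for these variables, at total cost at most 1. Call the other variables *rare*.

Entries at most $1/2$ contribute at most $1/2$ to any row. Let $L=\lceil(2n)^{1/k}\rceil$. The other entries of rare variables lie in $(1/2,n)$, so they fall into $k$ classes of the form $(b,bL]$ with $b\ge1/2$.

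**One class.** Let $\mathbf B'$ contain only the entries of one class. Start with separate prices $\pi_i=1/n$ for this class. A rare variable is *alive* while $(\mathbf B'^\top\boldsymbol\pi)_j<1$. The *load* of row $i$ is $\sum_{j\text{ alive}}B'_{ij}w_j$.

Run $\lceil\log(18kn)\rceil$ rounds. In each round, mark a set of rows that includes all rows of load at least $1/(2k)$ and none of load at most $1/(8k)$. Double the prices of the marked rows.

If $j$ is alive at the start of a round, then $(\mathbf B'^\top\boldsymbol\pi)_j<2$ at its end. So the sum, over all rounds and rows, of the price increase times the load is at most $2\sum_jw_j=2$. Consequently $\|\boldsymbol\pi\|_1\le1+16k$.

Loads never increase. A row with final load at least $1/(2k)$ would thus be marked in every round and reach price $18k$, which is impossible. All final loads are therefore below $1/(2k)$.

**All rounds in one pass.** For each class and each round, draw in advance $\Theta(kbL\log n)$ independent variables from $\mathbf w$. In the second pass, store the entries of that class for the sampled rare variables. Each such variable has fewer than $n/b$ of them, so $\widetilde O(nL)$ entries are stored in total.

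The stored entries tell us whether a sampled variable is alive. We estimate each load by its sample mean, and mark the rows whose estimate is at least $1/(4k)$. The terms of the mean lie in $[0,bL]$, and the current prices depend only on the samples of earlier rounds. By the Chernoff bound, all markings are valid with high probability.

The third pass blocks every rare variable that is no longer alive in some class. Each row retains load at most $1/2+k/(2k)=1$. Adding all the price vectors gives total price at most $1+k(1+16k)\le18k^2$. ◀

### A.5 Proof of Lemma 3.6

**Proof.** Set

$$\theta=\frac\varepsilon{32},\qquad\beta=\frac{\theta\varepsilon^2}{32},\qquad\tau=\frac{\theta\varepsilon}2,\qquad T=\Big\lceil\frac{32\ln(2n/\varepsilon)}{\theta\beta}\Big\rceil .$$

Start from $\mathbf x=\varepsilon^2\bar{\mathbf x}/n$. In each round, compute $\boldsymbol\gamma=\nabla F(\mathbf x)$ and its positive part $\mathbf g$, and do the following.

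1. If $F(\mathbf x)\ge\sigma$, return $\mathbf x$.
2. If $\mathbf g^\top\mathbf x\ge\sigma$, return the restriction $\mathbf x^+$ of $\mathbf x$ to $\{j:\gamma_j>0\}$.
3. Otherwise call the pricing oracle on $(\mathbf x,\mathbf g,\tau)$. Multiply the blocked variables by $1-\theta\beta$ and the others by $1+\beta$.

The invariant $\mathbf P\mathbf x\le\varepsilon\mathbf 1$ holds, because by (i) a new load is at most $(1-\theta\beta)\varepsilon+2\beta\tau=\varepsilon$. Step 2 is valid because $\phi(u')\ge\phi'(u)u'$ for $0\le u'\le u$, which gives $F(\mathbf x^+)\ge\boldsymbol\gamma^\top\mathbf x^+=\mathbf g^\top\mathbf x$.

Suppose the procedure does not return within $T+1$ rounds. For $r\le T$, let $\mathbf z^r$ be $\varepsilon\mathbf x^*$ restricted to the variables blocked in round $r$. We derive contradictory bounds on the average of $F(\mathbf z^r)$.

**Lower bound.** By the invariant, no variable grows by more than a factor $2n/\varepsilon$ in total. If it is unblocked in $U$ of the first $T$ rounds, then $U\beta/2-2T\theta\beta\le\ln(2n/\varepsilon)$. Thus $U/T\le5\theta\le\varepsilon/4$.

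For a covering row $e$, let $u=\varepsilon(\mathbf C\mathbf x^*)_e\ge\varepsilon$. Then $(\mathbf C\mathbf z^r)_e=\vartheta_ru$, where the numbers $\vartheta_r\in[0,1]$ have average at least $1-\varepsilon/4$. Concavity and monotonicity give $\phi(\vartheta_ru)\ge\vartheta_r\phi(\varepsilon)$. Also $\mathbf p^\top\mathbf P\mathbf z^r\le\varepsilon$. Hence

$$\frac1T\sum_rF(\mathbf z^r)\ge\Big(1-\frac\varepsilon4\Big)\Big(\varepsilon-\frac{\varepsilon^2}2\Big)-(1-\varepsilon)\varepsilon\ge\frac{\varepsilon^2}4 .\tag{7}$$

**Upper bound.** In round $r$, let $\nu_r=\sum_jx_j\max(-\gamma_j,0)$. Concavity of $F$ and property (ii) give

$$F(\mathbf z^r)\le F(\mathbf x)+\boldsymbol\gamma^\top(\mathbf z^r-\mathbf x)\le\sigma+\frac{\varepsilon K\sigma}\tau+\nu_r=\sigma+\frac{\varepsilon^2}{16}+\nu_r .\tag{8}$$

To bound $\nu_r$, consider how $F$ changes in round $r$. Every variable with $\gamma_j\le0$ is blocked, so the first-order change is at least $\theta\beta(\nu_r-\sigma)$.

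A covering row with value $u$ changes by at most $\beta u$. Its second-order error is zero if $u\ge2$, since $\phi$ is constant on $[1,\infty)$. Otherwise the error is at most $(\beta u)^2/2\le2\beta^2$. So $F$ increases by at least $\theta\beta(\nu_r-\sigma)-2\beta^2$.

Initially $F\ge-\varepsilon^2$, and after $T$ updates $F<\sigma\le\varepsilon^2$. Summing over the rounds,

$$\frac1T\sum_r\nu_r\le\sigma+\frac{2\beta}\theta+\frac{2\varepsilon^2}{\theta\beta T}\le\sigma+\frac{\varepsilon^2}8 .$$

By (8), the average of $F(\mathbf z^r)$ is at most $2\sigma+3\varepsilon^2/16<\varepsilon^2/4$, which contradicts (7). The procedure therefore returns within $T+1=O(\varepsilon^{-4}\log(n/\varepsilon))$ rounds, each using $O(1)$ passes and at most one oracle call. ◀
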